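\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[text={16cm,24cm}]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}[lemma]{Observation}
\newcommand{\PP}{\mathbb{P}}
\DeclareRobustCommand{\stirling}{\genfrac\{\}{0pt}{}}

\title[Limit laws for a game-theoretic epidemic]{A short proof, with a correction, of the known limit laws for a game-theoretic epidemic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Karmakar, Podder, Roy and Sadhukhan studied an epidemic among $n$ equally connected agents with common immunity $\tau$ and common initial action $a$. One agent is infected at the outset, and in each epoch a random agent plays a best response. Their ten main theorems describe the limiting infected set and action profile when $a=0$, when $\tau\geqslant 1/(n-1)$, and when $\tau\leqslant a/(n-1)$ with $\tau<a$. We give one short proof for all of these ranges. It rests on the fact that a healthy agent's best response is also the threshold above which that agent is infected. The formulas in the arXiv version of their paper are incorrect in two boundary cases. We prove the correct formulas there, and recover the stated ones everywhere else.
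\end{abstract}

\keywords{epidemic model; best response dynamics; final size; monotonicity}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Overview of the paper}
How far does a disease spread when people adjust their social activity to the risk they face? Karmakar, Podder, Roy and Sadhukhan \cite{KPRS} proposed a model in which this question can be answered exactly. Each of $n$ agents has a level of activity in $[0,1]$, called its \emph{action}. Agents prefer high actions, but fall ill when the product of action and viral exposure exceeds their immunity. They revise their actions one at a time, in random order.

The main result of \cite{KPRS} is the law of the final infected set and of the final action profile, for a homogeneous population with one initial case and for five ranges of the parameters. It is stated as ten theorems, and each range has its own proof. Our purpose is to obtain all ten from one argument.

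We first note that the best response of a healthy agent is also its infection threshold. This threshold rises with the activity of the other healthy agents and falls with the activity of the infected ones. Two kinds of state are therefore easy to resolve. If no healthy agent is above its threshold and all infected agents are fully active, the epidemic is over. If every healthy agent is above its threshold, then at most one agent escapes, and the next two moves decide the outcome. In every range treated in \cite{KPRS}, the process is in one of these two kinds of state either at the start or just after the initially infected agent first moves.

Our formulas agree with those of \cite{KPRS} except in two cases:
\begin{equation}\label{eq:exceptions}
\frac1{n-1}\leqslant\tau<\min\Big\{a,\frac1{n-2+a}\Big\},
\qquad\text{or}\qquad n=2\ \text{ and }\ \tau<a.
\end{equation}
Here $\tau$ is the immunity and $a$ is the initial action. In these cases the formulas of \cite{KPRS} are false as printed, and we prove corrected ones.

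\subsection{A brief review of related work}
The closest earlier work is \cite{KPRS}, and we know of no independent proof of its results. A journal version has appeared as \cite{KPRSj}. All our comparisons and theorem numbers refer to the arXiv text. We have not seen the full text of \cite{KPRSj}, and make no claim about how it treats the cases \eqref{eq:exceptions}.

Several ingredients below come from \cite{KPRS}. These are the best response formula (Lemma~2.1 there), the idea of conditioning on the agents who move before the initially infected one (Lemma~2.8), and the monotonicity that prevents further infection (Appendices~A and~B). The event that one agent moves twice in a row also appears there, in Appendix~C. We prove everything we use.

The simplification has three parts. First, Lemma~\ref{lem:two} does not depend on the range of the parameters, and so one analysis replaces the five in \cite[Appendix~C]{KPRS}. Second, independence after a stopping time replaces an enumeration of agent sequences, and a series of Stirling numbers becomes a finite elementary sum. Third, the limiting actions of the healthy agents are equal because they solve the same scalar equation. This replaces the inductive comparison of agents in \cite[Appendix~D]{KPRS}.

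The convergence of monotone sequences of best responses is a standard idea in games with strategic complementarities; see Topkis \cite{Topkis}, Vives \cite{Vives}, and Milgrom and Roberts \cite{MR}. We use the idea, but need no theorem from that literature.

\subsection{Organization of the paper}
In \S\ref{sec:model} we define the model and state the lemmas. The three theorems are in \S\ref{sec:results}. In \S\ref{sec:compare} we match them with the ten theorems of \cite{KPRS} and explain the correction, and \S\ref{sec:conclusion} records what remains open. The deferred proofs occupy Appendices~\ref{app:lemmas}, \ref{app:infected} and \ref{app:actions}.

\section{Formal description of the model}\label{sec:model}

Fix $n\geqslant2$, an \emph{immunity} $\tau\in(0,1)$ and an \emph{initial action} $a\in[0,1]$, and let $N=\{1,\dots,n\}$. A \emph{state} $S=(I,x)$ consists of a set $I\subseteq N$ of infected agents and an action profile $x\in[0,1]^n$. Agents outside $I$ are \emph{healthy}. For a healthy agent $i$, put
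\[
W=\sum_{j\in I}x_j,\qquad H_i=\sum_{j\notin I\cup\{i\}}x_j,\qquad r_i=\frac{W}{W+H_i},
\]
with $r_i=0$ when $W=0$. The number $r_i$ is the \emph{viral exposure} of $i$. As in the main results of \cite{KPRS}, all pairs of agents interact with the same positive weight, which cancels from this ratio.

Let $f:[0,1]\to[0,1]$ be strictly increasing. The utility of agent $i$ is $1+f(x_i)$ if $i$ is healthy and $x_ir_i\leqslant\tau$, and is $f(x_i)$ otherwise. A \emph{best response} of $i$ is an action that maximizes this utility when the rest of the state is held fixed.

The process $S_t=(I_t,x(t))$ starts from $I_0=\{1\}$ and $x(0)=(a,\dots,a)$. Let $v_0,v_1,\dots$ be independent and uniform on $N$. In epoch $t$, agent $v_t$ \emph{moves}, that is, it switches to its best response. This gives an intermediate state $\hat S_t$. All healthy agents $j$ with $x_jr_j>\tau$ in $\hat S_t$ are then infected simultaneously, which gives $S_{t+1}$.

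\begin{lemma}\label{lem:threshold}
The best response is unique. It equals $1$ for an infected agent, and for a healthy agent $i$ it equals
\begin{equation}\label{eq:b}
b_i=\begin{cases}1&\text{if }W=0,\\ \min\{1,\ \tau(1+H_i/W)\}&\text{if }W>0.\end{cases}
\end{equation}
Moreover, a healthy agent $i$ has $x_ir_i>\tau$ if and only if $x_i>b_i$.
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. We call $b_i$ the \emph{threshold} of $i$. The next facts can be read off from \eqref{eq:b}.

\begin{observation}\label{obs:mono}
For fixed $I$, the threshold $b_i$ is non-decreasing in the actions of the other healthy agents and non-increasing in the actions of the infected agents. It does not depend on $x_i$, so an agent never becomes infected in an epoch in which it moves.
\end{observation}

The sets $I_t$ increase, so they are eventually equal to some set $I_\infty$. We write $M=|I_\infty|$. Call a state
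\begin{itemize}
\item \emph{settled} if every infected agent plays $1$ and every healthy agent $j$ has $x_j\leqslant b_j$;
\item \emph{overexposed} if there is a healthy agent and every healthy agent $j$ has $x_j>b_j$.
\end{itemize}

\begin{lemma}\label{lem:two}
The following hold for every agent sequence and every $t$.
\begin{enumerate}[(i)]
\item If $S_t$ is settled, then $I_\infty=I_t$, and every action is non-decreasing from time $t$ on.
\item Suppose $S_t$ is overexposed and has $k$ healthy agents. If $v_t\notin I_t$, and either $k=1$ or $v_{t+1}=v_t$, then $I_\infty=N\setminus\{v_t\}$. Otherwise $I_\infty=N$. In both cases $I_\infty=I_{t+2}$.
\end{enumerate}
\end{lemma}

This is also proved in Appendix~\ref{app:lemmas}. A uniformly random pair $(v_t,v_{t+1})$ leaves a survivor in (ii) with probability
\begin{equation}\label{eq:p}
p_k=\begin{cases}1/n&\text{if }k=1,\\ k/n^2&\text{if }k\geqslant2.\end{cases}
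\end{equation}

Almost surely every agent moves infinitely often, and we work on this event from now on. Let $\sigma$ be the first epoch in which agent $1$ moves, and let $K=\{v_0,\dots,v_\sigma\}$.

\begin{lemma}\label{lem:K}
The size $|K|$ is uniform on $\{1,\dots,n\}$. The pair $(v_{\sigma+1},v_{\sigma+2})$ is uniform on $N^2$ and independent of $K$.
\end{lemma}

\begin{proof}
By symmetry, the order in which the agents first move is a uniform permutation of $N$, and $|K|$ is the position of agent $1$ in it. The event $\{\sigma=s,\,K=J\}$ is determined by $v_0,\dots,v_s$, so it is independent of the uniform pair $(v_{s+1},v_{s+2})$. Summing over $s$ gives the second claim.
\end{proof}

\section{Main results}\label{sec:results}

The set $I_\infty$ contains $1$, and its law is invariant under permutations of $\{2,\dots,n\}$. Hence
\begin{equation}\label{eq:sym}
\PP(I_\infty=J)=\PP(M=m)\Big/\binom{n-1}{m-1}\qquad\text{whenever }1\in J\text{ and }|J|=m.
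\end{equation}
To describe the final infected set, it is therefore enough to give the law of $M$.

\subsection{Results when $a=0$ or $\tau\geqslant 1/(n-1)$}
In this range $(n-1)\tau a\geqslant a$. Let $\alpha$ be the largest $m\in\{2,\dots,n\}$ such that
\begin{equation}\label{eq:alpha}
\tau\big(m-1+(n-m)a\big)<1,
\end{equation}
with $\alpha=1$ if there is none. Let $\kappa$ be the largest $m\in\{1,\dots,\alpha\}$ such that
\begin{equation}\label{eq:kappa}
a\leqslant\tau\Big(1+\frac{(n-m-1)a}{m}\Big).
\end{equation}
It exists because the right side is at least $(n-1)\tau a$ when $m=1$.

The left side of \eqref{eq:alpha} is non-decreasing in $m$, and the right side of \eqref{eq:kappa} is non-increasing. So, within the stated ranges of $m$, \eqref{eq:alpha} holds exactly for $m\leqslant\alpha$ and \eqref{eq:kappa} holds exactly for $m\leqslant\kappa$. If $\kappa<\alpha$, then $a>0$, so $(n-1)\tau\geqslant1$ and hence $\alpha\leqslant n-1$. Put
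\begin{equation}\label{eq:eta}
\eta=\frac1n\sum_{m=\kappa+1}^{\alpha}p_{n-m},
\end{equation}
which is $0$ when $\kappa=\alpha$.

\begin{theorem}\label{thm:high}
Suppose $a=0$ or $\tau\geqslant1/(n-1)$. Then
\[
\PP(M=1)=1-\frac{\alpha-1}{n},\qquad \PP(M=m)=\frac1n\quad\text{for }2\leqslant m\leqslant\kappa.
\]
If $\kappa=\alpha$, these probabilities sum to $1$. If $\kappa<\alpha$, the remaining mass is given by
\[
\PP(M=n-1)=\eta,\qquad \PP(M=n)=\frac{\alpha-\kappa}{n}-\eta.
\]
\end{theorem}

The proof is in Appendix~\ref{app:infected}. The two cutoffs correspond to two waves of infection. When $|K|\leqslant\alpha$, the first move of agent $1$ infects everyone who moved earlier. When in addition $|K|>\kappa$, a second wave follows and spares at most one agent.

\subsection{Results when $\tau\leqslant a/(n-1)$}

\begin{theorem}\label{thm:low}
\leavevmode
\begin{enumerate}[(i)]
\item If $\tau<a/(n-1)$, then $\PP(M=n-1)=p_{n-1}$ and $\PP(M=n)=1-p_{n-1}$.
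\item If $\tau=a/(n-1)$ and $\tau<a<1$, then $\PP(M=n)=1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:infected}. The case $a=1$, $\tau=1/(n-1)$ belongs to Theorem~\ref{thm:high}.

\subsection{Results on the action profile}
The final infected set determines the final actions, whatever the parameters.

\begin{theorem}\label{thm:actions}
For all $a\in[0,1]$ and $\tau\in(0,1)$, the profile $x(t)$ converges almost surely to a limit $x(\infty)$. In this limit the agents in $I_\infty$ play $1$ and all other agents play $\gamma_M$, where
\[
\gamma_m=\begin{cases}1&\text{if }m\leqslant(n-1)\tau,\\[1mm] \dfrac{\tau m}{(1+\tau)m-\tau(n-1)}&\text{if }m>(n-1)\tau.\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:actions}. For $(n-1)\tau<m<n$ we have $\gamma_m<1$. For such $m$, let $A_m$ be the set of profiles in which exactly $m$ coordinates, including the first, equal $1$ and the others equal $\gamma_m$. By Theorem~\ref{thm:actions} and \eqref{eq:sym},
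\begin{equation}\label{eq:actionlaw}
\PP(x(\infty)=y)=\PP(M=m)\Big/\binom{n-1}{m-1}\qquad\text{for }y\in A_m,
\end{equation}
and all remaining mass lies on $\mathbf 1=(1,\dots,1)$. In particular, if $\tau\geqslant1/(n-1)$ and we set $\beta=\min\{\lfloor(n-1)\tau\rfloor+1,\ \kappa+1\}$, then
\begin{equation}\label{eq:ones}
\PP(x(\infty)=\mathbf 1)=1-\frac{\kappa-\beta+1}{n}-\eta.
\end{equation}

\section{Comparison with the earlier formulas and numerics}\label{sec:compare}

Nothing in this section is used in the proofs of Theorems~\ref{thm:high}--\ref{thm:actions}.

\subsection{The ten theorems}
The statements in \cite{KPRS} use the quantities
\[
\hat\alpha=\tilde\alpha=\max\Big\{1,\Big\lceil\frac{1-(n-1)a\tau}{\tau(1-a)}\Big\rceil\Big\},\qquad
\bar\alpha=\Big\lfloor\frac{(n-1)a\tau}{a-\tau(1-a)}\Big\rfloor+1.
\]
For $a<1$ and integers $m\geqslant2$, inequality \eqref{eq:alpha} rearranges to $m\leqslant\tilde\alpha$. It fails at $m=n$ when $\tau\geqslant1/(n-1)$. Inequality \eqref{eq:kappa} holds for all $m\leqslant\alpha$ when $a\leqslant\tau$, and rearranges to $m\leqslant\bar\alpha-1$ when $a>\tau$. This gives the following table. In each row, the first theorem of \cite{KPRS} concerns the infected set and corresponds to \eqref{eq:sym}. The second concerns the actions and corresponds to \eqref{eq:actionlaw} and \eqref{eq:ones}.

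\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Theorems of \cite{KPRS}&Range&Present result\\ \hline
3.2, 3.3&$a=0$&Theorem~\ref{thm:high}, $\kappa=\alpha=\min\{\lceil1/\tau\rceil,n\}$\\
3.4, 3.5&$a=1$, $\tau\geqslant1/(n-1)$&Theorem~\ref{thm:high}, $\kappa=\alpha=1$\\
3.4, 3.5&$a=1$, $\tau<1/(n-1)$&Theorem~\ref{thm:low}(i)\\
3.6, 3.7&$0<a\leqslant\tau$, $\tau\geqslant1/(n-1)$&Theorem~\ref{thm:high}, $\kappa=\alpha=\hat\alpha$\\
3.9, 3.10&$1/(n-1)\leqslant\tau<a<1$&Theorem~\ref{thm:high}, $\alpha=\tilde\alpha$, $\kappa=\min\{\tilde\alpha,\bar\alpha-1\}$\\
3.11, 3.12&$\tau<a<1$, $\tau\leqslant a/(n-1)$&Theorem~\ref{thm:low}\\ \hline
\end{tabular}
\end{center}

It remains to compare the probabilities of a lone survivor. When $\kappa<\alpha$, \cite[Theorems~3.9 and~3.10]{KPRS} have, in place of $\eta$, the quantity
\[
\eta'=\frac{(n-1)!}{n^3}\sum_{w=\kappa}^{\alpha-1}\frac1{(n-w-2)!}\sum_{s\geqslant w}\stirling{s}{w}n^{-s}.
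\]
For $w\geqslant1$ and $|z|<1/w$, the Stirling numbers of the second kind satisfy
$\sum_{s\geqslant w}\stirling{s}{w}z^s=\prod_{j=1}^w z/(1-jz)$; see \cite[\S7.4]{GKP}. At $z=1/n$ the product is $(n-w-1)!/(n-1)!$. Writing $m=w+1$, we obtain
\[
\eta'=\frac1n\sum_{m=\kappa+1}^{\alpha}\frac{n-m}{n^2}.
\]
Likewise, \cite{KPRS} has $(n-1)/n^2$ in place of $p_{n-1}$ in Theorem~\ref{thm:low}(i). So the two sets of formulas coincide unless $p_1$ occurs.

\subsection{The correction}
An overexposed agent who is already the last healthy one saves itself with a single move, and this is why $p_1=1/n$ rather than $1/n^2$. Case~2.2 in the proof of \cite[Theorem~3.9]{KPRS} takes the exposure of a healthy agent to be strictly below $1$, which fails in this situation.

The term $p_1$ occurs in Theorem~\ref{thm:high} exactly when $\kappa<\alpha=n-1$. Putting $m=n-1$ in \eqref{eq:alpha} and \eqref{eq:kappa} shows that this is the first case of \eqref{eq:exceptions}, which is non-empty for every $n\geqslant3$. There
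\[
\eta=\eta'+\frac{n-1}{n^3}.
\]
The term $p_1$ occurs in Theorem~\ref{thm:low}(i) exactly when $n=2$. This is the second case of \eqref{eq:exceptions}, and there $\PP(M=1)$ is $1/2$ rather than $1/4$.

For a direct check, take $n=3$, $\tau=1/2$ and $a=3/4$, so that \cite[Theorem~3.9]{KPRS} gives $\PP(M=2)=1/27$. Let the first three movers be $2,1,3$. Agent $2$ moves to $1$ and nobody is infected. Agent $1$ then moves to $1$. Now $x_2r_2=4/7$ and $x_3r_3=3/8$, so agent $2$ is infected and agent $3$ is not. Agent $3$ then moves to $1/2$ and stays healthy forever. This opening and the opening $3,1,2$ already have total probability $2/27$. Theorem~\ref{thm:high} gives $\PP(M=2)=1/9$.

\subsection{Finitely many epochs}
For $n=5$, $a=0.45$ and $\tau=0.27$, we have $\eta'=0.048$ and $\eta=0.08$. The enumeration over ten epochs reported in \cite[Table~1]{KPRS} gives $0.086$.

The proofs also bound the speed of convergence, which is examined numerically in \cite{KPRS}. Under the hypotheses of Theorem~\ref{thm:high} or Theorem~\ref{thm:low}, Appendix~\ref{app:infected} and Lemma~\ref{lem:two} show that $I_{\sigma+3}=I_\infty$. Hence, for $t\geqslant2$,
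\[
\PP(I_t\neq I_\infty)\leqslant\PP(\sigma\geqslant t-2)=(1-1/n)^{t-2}.
\]

\section{Conclusion}\label{sec:conclusion}

In all the ranges considered in \cite{KPRS}, the process reaches a settled or an overexposed state by time $\sigma+1$, and the limit laws follow from this. The law of $M$ for $0<a<(n-1)\tau<1$ was left open in \cite{KPRS}, and we do not determine it. In that range an agent who moves before agent $1$ may choose an action strictly between $a$ and $1$, so $K$ need not determine the profile at time $\sigma$. Theorem~\ref{thm:actions} still applies there, and reduces the law of the final actions to that of $M$.

\appendix

\section{Proof of Lemma \ref{lem:threshold} and Lemma \ref{lem:two}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:threshold}}
An infected agent maximizes $f$, and so plays $1$. For a healthy agent $i$, the exposure $r_i$ does not depend on $x_i$, and
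\[
\{z\in[0,1]:zr_i\leqslant\tau\}=[0,b_i].
\]
This proves the last assertion. On $[0,b_i]$ the utility is $1+f$, whose only maximizer is $b_i$. Outside this interval the utility is at most $1$. Since $b_i>0$, we have $1+f(b_i)>1$, so $b_i$ is the unique best response. \qed

\subsection{Proof of Lemma \ref{lem:two}}
(i) An infected mover changes nothing. A healthy mover weakly raises its action to its threshold, and by Observation~\ref{obs:mono} this lowers no threshold. So $\hat S_t$ is settled, nobody is infected, and $S_{t+1}=\hat S_t$. The claim follows by induction.

(ii) In $S_t$ all thresholds are below $1$, so $W>0$, and all healthy actions are positive. The move in epoch $t$ either weakly raises an infected action or lowers a healthy one. By Observation~\ref{obs:mono} it raises no threshold, so every healthy agent other than $v_t$ becomes infected. If $v_t\in I_t$, this gives $I_{t+1}=N$.

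Otherwise $i=v_t$ is the only healthy agent at time $t+1$. Formula \eqref{eq:b}, evaluated in $S_t$, shows that its new action equals $\tau$ if $k=1$ and exceeds $\tau$ if $k\geqslant2$. From time $t+1$ on we have $H_i=0$ and $W>0$, so $b_i=\tau$ for as long as $i$ is healthy. Thus if $k=1$ or $v_{t+1}=i$, agent $i$ plays $\tau$ in $\hat S_{t+1}$ and ever after, and is never infected. If $k\geqslant2$ and $v_{t+1}\neq i$, it is infected in epoch $t+1$. \qed

\section{Proof of Theorem \ref{thm:high} and Theorem \ref{thm:low}}\label{app:infected}

\subsection{Proof of Theorem \ref{thm:high}}
We first follow a fixed agent sequence, and then average.

\medskip\noindent\textbf{Step 1.}
Put $m=|K|$. Consider any state in which $I=\{1\}$, $x_1=a$ and all actions are at least $a$. If $a=0$, then $W=0$. If $a>0$, then $\tau(1+H_i/W)\geqslant(n-1)\tau\geqslant1$ for every healthy $i$. Either way all thresholds equal $1$. A healthy mover therefore switches to $1$, the resulting state is of the same kind, and nobody is infected.

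Since $S_0$ is of this kind, the state $\hat S_\sigma$ has infected set $\{1\}$, action $1$ on $K$ and action $a$ outside $K$. In particular $W=1$ in $\hat S_\sigma$. An agent $j\notin K$ is not infected in epoch $\sigma$, because
\[
\tau(1+H_j)\geqslant\tau\big(1+(n-2)a\big)\geqslant(n-1)\tau a\geqslant a.
\]
An agent $i\in K\setminus\{1\}$ has $x_i=1$ and $1+H_i=m-1+(n-m)a$. So it is infected in epoch $\sigma$ exactly when \eqref{eq:alpha} holds, that is, when $m\leqslant\alpha$.

\smallskip\noindent\textbf{Case 1:} $m>\alpha$.
Nobody is infected in epoch $\sigma$, so $S_{\sigma+1}=\hat S_\sigma$ is settled. By Lemma~\ref{lem:two}(i), $I_\infty=\{1\}$.

\smallskip\noindent\textbf{Case 2:} $m\leqslant\alpha$.
Now $I_{\sigma+1}=K$, and all infected agents play $1$. In $S_{\sigma+1}$, each of the $n-m$ healthy agents plays $a$ and has threshold
\[
\min\Big\{1,\ \tau\Big(1+\frac{(n-m-1)a}{m}\Big)\Big\}.
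\]
If $m\leqslant\kappa$, then \eqref{eq:kappa} holds, so $S_{\sigma+1}$ is settled and $I_\infty=K$. If $m>\kappa$, then $m\leqslant n-1$ and \eqref{eq:kappa} fails, so $S_{\sigma+1}$ is overexposed with $n-m$ healthy agents.

\medskip\noindent\textbf{Step 2.}
By Lemma~\ref{lem:K}, each value of $m$ has probability $1/n$. The value $m=1$ and the $n-\alpha$ values $m>\alpha$ give $M=1$. Each value with $2\leqslant m\leqslant\kappa$ gives $M=m$. Given $K$ with $\kappa<m\leqslant\alpha$, Lemmas~\ref{lem:two}(ii) and~\ref{lem:K} show that $M=n-1$ with probability $p_{n-m}$, and $M=n$ otherwise. Since $n-1>\kappa$ in this last case, these two sizes differ from the earlier ones. Adding up the probabilities proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:low}}
In $S_0$ we have $W=a>0$ and $H_i=(n-2)a$, so every threshold equals $(n-1)\tau$.

(i) Here $(n-1)\tau<a$, so $S_0$ is overexposed with $n-1$ healthy agents. Lemma~\ref{lem:two}(ii) and \eqref{eq:p} give the result.

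(ii) Here every threshold equals $a$, so the state does not change until agent $1$ moves. The inequality $\tau<a=(n-1)\tau$ forces $n\geqslant3$. As $a<1$, every threshold in $\hat S_\sigma$ is at most
\[
\tau\big(1+(n-2)a\big)<(n-1)\tau=a.
\]
Hence $I_{\sigma+1}=N$. \qed

\section{Proof of Theorem \ref{thm:actions}}\label{app:actions}

Every agent moves infinitely often, so there is a time $t$ at which $I_t=I_\infty$ and all infected agents play $1$. Nobody is infected in epoch $t$, so $S_{t+1}=\hat S_t$ is settled. By Lemma~\ref{lem:two}(i), the actions are non-decreasing from then on. They therefore converge to a profile $y$, which equals $1$ on $I_\infty$. If $M=n$ we are done, so assume $M<n$.

Let $i\notin I_\infty$. Just after each of its moves beyond time $t$, we have $W=M$, and hence
\[
x_i=b_i=\min\Big\{1,\ \frac{\tau}{M}\sum_{j\neq i}x_j\Big\}.
\]
Put $T=\sum_{j\in N}y_j$. Passing to the limit along these moves, we find that $y_i$ solves
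\[
z=\min\{1,\ \tau(T-z)/M\}.
\]
The left side is strictly increasing in $z$ and the right side is non-increasing, so the solution is unique. All agents outside $I_\infty$ therefore have the same limit $\gamma$, and
\[
\gamma=\min\Big\{1,\ \frac{\tau}{M}\big(M+(n-M-1)\gamma\big)\Big\}\geqslant\tau>0.
\]
If $\gamma=1$, this gives $M\leqslant(n-1)\tau$. If $\gamma<1$, it gives
\[
M\gamma=\tau\big(M+(n-M-1)\gamma\big)>(n-1)\tau\gamma.
\]
In that case $M>(n-1)\tau$, and solving the equality for $\gamma$ yields $\gamma=\tau M/\big((1+\tau)M-\tau(n-1)\big)$. In both cases $\gamma=\gamma_M$. \qed

\end{document}
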